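\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Counting Proof of Fairness for Distributed Scheduling\\ in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that share a communication medium need a way to divide it in proportion to their weights, even over short periods and without a coordinator. Raeis and Golestani introduced the DSCFQ algorithm for this purpose. For a single-hop network with ideal sensing and a fixed scaling factor, they bounded the difference between the normalized services of any two backlogged agents. We give a simpler proof of their theorem, with the same assumptions and constants. It compares each agent's service directly with the number of idle slots in the interval, using one telescoping sum and two chains of inequalities. The per-agent virtual times and service deviations of the original proof are not needed. We also show that the bound cannot be lowered when packet sizes may be any positive reals up to their maxima, each of the two agents' largest packets has an unrounded backoff of at least one slot, and collisions are split into at least two branches.
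\end{abstract}

\section{Introduction}

When several agents exchange information over one medium, only one of them can be served at a time. A scheduler is fair if the services of any two backlogged agents, divided by their weights, stay close over every interval. This is hard to arrange without a coordinator, because transmissions may collide and waiting times must be whole numbers of slots.

The Distributed Self-Clocked Fair Queueing (DSCFQ) algorithm of \citet{RG} addresses both difficulties. Their main theorem concerns a single-hop network with ideal sensing and a fixed scaling factor $\alpha$. It states that the normalized services of two backlogged agents differ by at most one largest normalized packet of each, plus $2/\alpha$.

We prove this theorem by counting. A backlogged agent alternates between backing off and transmitting. Thus a complete backoff lies between any two of its successive transmissions, and a complete transmission lies between any two of its successive backoffs. Over any run of consecutive packets, the backoffs add up to the scaled packet sizes to within one slot. Each agent's scaled service is therefore within one packet and one slot of the number of idle slots, and this number is the same for all agents.

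\subsection{Related Work}

The only earlier proof of the theorem that we know is that of \citet{RG}, which follows the virtual-time method of \citet{SCFQ}. It assigns each agent a virtual time, defined differently in backlogged and absent periods, and studies its deviation from a network virtual time. A first lemma traces this deviation back to the agent's first packet and identifies its values at departures with the algorithm's compensation factors. A second lemma bounds it at all other times, by separating the absent and backlogged cases and locating its extreme values between departures. Our proof needs neither the deviation process nor these two lemmas. We do retain the one-line floor calculation that ends their first lemma, which we apply directly to the algorithm's recursion. Our Lemma~\ref{lem:count} is a strict form of their Corollary~1, and the final triangle inequality is the same as theirs.

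The ingredients of our argument are classical. Bounding the service in an interval from above and below by the progress of a common clock, with the loss of one packet, is how \citet{SFQ} analyze Start-time Fair Queueing. Carrying a remainder forward is the idea behind Deficit Round Robin \citep{DRR} and behind error diffusion \citep{Adler}. Lemma~\ref{lem:round} is the standard fact that such carrying produces a \emph{global rounding}, that is, one whose error is below one on every interval of indices \citep[see][]{Doerr}. Our contribution is to show that these ideas suffice for DSCFQ, and to give an example matching the bound. No result from these papers is assumed below.

\section{System Model and Problem Formulation}

We use the model of \citet{RG}. A set $\mathcal N$ of agents shares a single-hop medium. All agents sense its state without delay and observe the same slots. Agent $k$ has a fixed weight $\phi_k>0$ and sends its packets $p_k^1,p_k^2,\dots$ in order. Packet $p_k^i$ has size $L_k^i\in(0,L_k^{max}]$. It reaches the front of the queue at time $b_k^i$, and its successful transmission starts at $s_k^i$ and ends at $d_k^i$. Arrivals are arbitrary, with finitely many transmissions in any bounded interval.

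Let $\mathcal B(t_1,t_2)$ be the set of agents that are \emph{backlogged}, meaning that they hold an unfinished packet, throughout $(t_1,t_2)$. The \emph{normalized service} $w_k(t_1,t_2)$ is the amount of data that agent $k$ sends successfully during $(t_1,t_2)$, divided by $\phi_k$. A transmission that straddles an endpoint contributes the part sent inside the interval. The problem is to bound $|w_k(t_1,t_2)-w_j(t_1,t_2)|$ for $k,j\in\mathcal B(t_1,t_2)$, independently of the interval.

\section{Distributed SCFQ (DSCFQ)}

We recall the algorithm. As in the original theorem, the scaling factor $\alpha>0$ is constant and common to all agents. An agent whose current packet has collided is in class~I, and any other backlogged agent is in class~II.

\medskip\noindent\textbf{Class~II agents:}
At time $b_k^i$, agent $k$ sets its backoff counter to
\begin{equation}\label{eq:B}
B_k^i=\Big\lfloor \alpha\Big(\frac{L_k^i}{\phi_k}-\epsilon_k^i\Big)\Big\rfloor ,
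\end{equation}
where the compensation factors are given by
\begin{equation}\label{eq:eps}
\epsilon_k^1=0,\qquad
\epsilon_k^{i+1}=\epsilon_k^i+\frac{B_k^i}{\alpha}-\frac{L_k^i}{\phi_k}.
\end{equation}
Class~II agents pause during each busy period and for one guard slot after it. Every further slot of silence lowers their counters by one. An agent attempts transmission when its counter is zero, and moves to class~I if the attempt collides.

\medskip\noindent\textbf{Class~I agents:}
These agents skip the guard slot, so class~II counters remain frozen until all of them have been served. They order themselves by a splitting rule with $m$ branches. After the $q$th collision of its packet, an agent sends a pulse whose length in slots is uniform on $\{(q-1)m+1,\dots,qm\}$. The agents with the longest pulse transmit, colliding again if there is a tie, and the others try again afterwards. A successful agent leaves class~I.

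\section{Fairness Analysis of DSCFQ}

We first name the objects to be counted.

\begin{definition}
An \emph{idle slot} is a slot in which backoff counters run, and we say that it occurs at the instant it ends. Guard slots and pauses within collision resolution are not counted.
\end{definition}

\begin{definition}
The \emph{waiting phase} of $p_k^i$ is $(b_k^i,s_k^i]$, and its \emph{transmission phase} is $(s_k^i,d_k^i]$. Its \emph{scaled size} is $x_k^i=\alpha L_k^i/\phi_k$, which is at most $X_k=\alpha L_k^{max}/\phi_k$.
\end{definition}

A backlogged agent alternates between the two phases. A transmission phase contains no idle slot. A completed waiting phase contains exactly $B_k^i$ idle slots, because that many bring the counter to zero and collision resolution adds none. An unfinished one contains at most $B_k^i$. \citet{RG} count slots in the same way, for every packet, including one that arrives at an empty queue.

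\begin{theorem}[\citealp{RG}]\label{thm:main}
In the model above, for every execution of DSCFQ with fixed $\alpha$ and all $k,j\in\mathcal B(t_1,t_2)$,
\begin{equation}\label{eq:main}
|w_k(t_1,t_2)-w_j(t_1,t_2)|\le
\frac{L_k^{max}}{\phi_k}+\frac{L_j^{max}}{\phi_j}+\frac{2}{\alpha}.
\end{equation}
\end{theorem}

The proof has two steps. Each concerns a single agent, whose subscript we omit within the proofs.

\begin{lemma}\label{lem:round}
Over any finite run of consecutive packets of agent $k$, the sums $\sum B_k^i$ and $\sum x_k^i$ differ by less than~$1$.
\end{lemma}

\begin{proof}
By (\ref{eq:B}) and (\ref{eq:eps}), $\alpha\epsilon^{i+1}=\lfloor y\rfloor-y$ with $y=x^i-\alpha\epsilon^i$, so every $\alpha\epsilon^i$ lies in $(-1,0]$. The sum of the terms $B^i-x^i=\alpha\epsilon^{i+1}-\alpha\epsilon^i$ over a run telescopes to a difference of two such numbers.
\end{proof}

\begin{lemma}\label{lem:count}
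If $n$ idle slots occur in $(t_1,t_2)$ and $k\in\mathcal B(t_1,t_2)$, then
\[
|\alpha w_k(t_1,t_2)-n|<X_k+1 .
\]
\end{lemma}

\begin{proof}
Write $w=w_k(t_1,t_2)$. To bound $\alpha w-n$, we may assume $w>0$. Let $p^f$ and $p^g$ be the first and last packets that receive service in the interval. The waiting phases of the packets $p^i$ with $f<i\le g$ lie between these two transmissions, hence inside the interval. By Lemma~\ref{lem:round},
\[
\alpha w-X\le\sum_{f<i\le g}x^i<1+\sum_{f<i\le g}B^i\le 1+n .
\]

To bound $n-\alpha w$, we may assume $n>0$. The agent is backlogged, so each of the $n$ idle slots occurs in one of its waiting phases. Now let $p^f$ and $p^g$ be the packets waiting at the first and last of these slots. The transmission phases of the packets $p^i$ with $f\le i<g$ lie between these two slots, hence inside the interval. By Lemma~\ref{lem:round},
\[
n\le\sum_{f\le i\le g}B^i<1+\sum_{f\le i\le g}x^i\le 1+\alpha w+X .\qedhere
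\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $n$ is the same for both agents. Lemma~\ref{lem:count} and the triangle inequality give
\[
\alpha\,|w_k(t_1,t_2)-w_j(t_1,t_2)|<X_k+X_j+2 ,
\]
and dividing by $\alpha$ proves (\ref{eq:main}), with strict inequality.
\end{proof}

The proof accounts for each term of the bound: each agent contributes one packet at an end of the interval and one slot of rounding error. The order in which colliding packets are served plays no role. Any other collision resolution rule therefore gives the same guarantee, provided that it keeps the counters frozen until all colliding packets have been sent.

\section{Tightness Analysis of DSCFQ}

The proof of Theorem~\ref{thm:main} is complete. We add an example in which all four contributions approach their extremes together.

\begin{proposition}\label{prop:tight}
Let $k\ne j$, $X_k,X_j\ge1$ and $m\ge2$, and allow packet sizes to be any positive reals up to their maxima. For every $\eta\in(0,1)$ there is an arrival pattern for which, with positive probability, some interval has $k,j\in\mathcal B(t_1,t_2)$ and
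\[
w_k(t_1,t_2)-w_j(t_1,t_2)=
\frac{L_k^{max}}{\phi_k}+\frac{L_j^{max}}{\phi_j}+\frac{2-2\eta}{\alpha}.
\]
\end{proposition}

\begin{proof}
Let only $k$ and $j$ have packets, all present at time~$0$. For either agent put $S^i=x^1+\dots+x^i$. Since $B^1+\dots+B^i-S^i=\alpha\epsilon^{i+1}\in(-1,0]$, its $i$th packet is sent after exactly $\lfloor S^i\rfloor$ idle slots.

Fix an integer $M>1+\max\{X_k,X_j\}$. Choose the sizes so that each pair below occurs as two successive values $(S^{i-1},S^i)$ for the indicated agent:
\[
\begin{array}{c|cc}
 & \text{first pair} & \text{second pair}\\ \hline
k & (M-X_k,\ M) & (2M-\eta,\ 2M+1-\eta)\\
j & (M-\eta,\ M+1-\eta) & (2M-X_j,\ 2M)
\end{array}
\]
This is possible because each row is positive and increasing, the step within each pair is an allowed scaled size, and the remaining gaps can be filled with steps of at most~$1$. Append one more packet to each queue.

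In each first pair, the smaller number is below $M$ and the larger has integer part $M$. Both counters therefore expire at the $M$th idle slot, and the two packets collide. Likewise, the packets of the second pairs collide after the $2M$th idle slot. At any collision of two class~II agents, a prescribed one wins the first pulse contest with probability $(m-1)/(2m)>0$, and the other is served next. There are finitely many packets, so with positive probability all collisions are resolved, $j$ wins at slot $M$, and $k$ wins at slot $2M$.

Let $t_1$ and $t_2$ be the ends of these two winning transmissions. At each of these times, the winner's total scaled service is the larger number of its pair and the loser's is the smaller number of its pair. Hence
\begin{align*}
\alpha w_k(t_1,t_2)&=(2M+1-\eta)-(M-X_k),\\
\alpha w_j(t_1,t_2)&=(2M-X_j)-(M+1-\eta).
\end{align*}
The difference is $X_k+X_j+2-2\eta$.
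\end{proof}

\section{Conclusion}

The fairness guarantee of DSCFQ follows from two facts: rounding errors telescope, and backoffs alternate with transmissions. Together they give the full bound of Raeis and Golestani by a direct count of idle slots. Under the conditions of Proposition~\ref{prop:tight}, no smaller bound holds. Like the original theorem, these results concern a fixed scaling factor and make no claim about the adaptive version of the algorithm.

\end{document}
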